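\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}[defn]{Example}
\newtheorem{rem}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}

\newcommand{\QG}{\mathbb{Q}_{\Gamma}}
\newcommand{\CG}{\mathbb{C}_{\Gamma}}
\newcommand{\lo}{\underline{Q}}
\newcommand{\up}{\overline{Q}}
\newcommand{\GI}{\hat\Gamma^{I}}
\newcommand{\GII}{\hat\Gamma^{II}}

\begin{document}

\title{\textbf{A short proof of the best-possible bounds for quasi-copulas with a prescribed sub-track section}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie and Zou found the smallest and the largest quasi-copula with given admissible values on an increasing curve $v=\phi(u-x_0)$ from $(x_0,0)$ to $(1,1-x_0)$, assuming $\phi(t)\le t$, and showed that the smallest is a copula. We give a short, self-contained proof. As in work of Tankov, the bounds are written as Lipschitz envelopes. The 2-increasing property of the lower one is then obtained by comparing two maximizers, with no approximation, induction or subdivision of the square. The assumption $\phi(t)\le t$ serves only to simplify the formula for the lower bound. Separately, we reprove Xie and Zou's construction of symmetric copulas, under their hypotheses, from a single identity.
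\end{abstract}

\section{Introduction}

Copulas describe the dependence between random variables, and quasi-copulas appear as pointwise infima and suprema of sets of copulas \citep{Nelsen}. A recurring problem is to decide how small and how large such a function can be when its values along a curve are known.

For the diagonal, the lower bound is the Bertino copula \citep{FN}, and the upper bound among quasi-copulas is given in \citet{NQRU}. These results were extended to segments parallel to the diagonal by \citet{QSS}, and to increasing curves from $(0,0)$ to $(1,1)$, called \emph{tracks}, by \citet{DDJ} and \citet{ZSX}. Recently, \citet{XZ} treated \emph{sub-tracks}, the increasing curves $v=\phi(u-x_0)$ from $(x_0,0)$ to $(1,1-x_0)$. For $\phi(t)\le t$, their main result gives both bounds in closed form and shows that the lower bound is a copula. For the latter fact they rely on the theorem for tracks and on $W$-ordinal sums. For the upper bound they check the quasi-copula axioms case by case.

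The closest earlier argument, and the shortest route to these bounds known to us, is that of \citet[Theorem~1]{Tankov}. Given a quasi-copula $Q$ and a compact set $S\subseteq[0,1]^2$, he shows that the smallest quasi-copula agreeing with $Q$ on $S$ is
\[
\max\Big\{0,\ u+v-1,\ \max_{(a,b)\in S}\big\{Q(a,b)-(a-u)^+-(b-v)^+\big\}\Big\},
\]
and he gives a dual formula for the largest. He also proves that the smallest is a copula when $S$ is totally ordered. That proof approximates $S$ by finite sets and proceeds by induction on their size; the inductive step splits the square into four regions, one of which needs three further cases. Weaker conditions on $S$ were given by \citet{BJV}. Tankov's theorem presupposes a quasi-copula with the prescribed values. For tracks, \citet{Ansari} has a short existence proof in every dimension, which uses the Radon--Nikodym theorem and quantile couplings and does not address bounds.

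The proof given here keeps Tankov's envelopes, which are instances of the extension formula of \citet{McShane}, and simplifies the rest in two ways. The main one concerns the 2-increasing property. Given a rectangle, we choose maximizers at its two negatively signed vertices and reuse them at the other two vertices. This bounds the volume from below by the difference of the lengths of two nested intervals. The exchange is borrowed from the argument of \citet{Topkis} that partial optimization over a lattice preserves sub- or supermodularity; we have not seen it applied to these bounds. The second simplification is to treat the four corners of the square as additional data points. This disposes of the boundary conditions and makes a separate existence theorem unnecessary. None of the results cited above is used in our proofs.

Section 2 fixes the notation. Section 3 constructs the two envelopes and proves that the lower one is a copula. Section 4 evaluates them, which completes the proof of the main theorem. Section 5, which is independent of Sections 3 and 4, treats symmetric copulas, and Section 6 concludes.

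\section{Preliminaries}

We recall the definitions, following \citet{XZ} with fewer subscripts. Throughout, $x^+=\max\{x,0\}$, and points of the plane are ordered coordinatewise.

\subsection{Quasi-copulas and copulas}

\begin{defn}
A function $Q:[0,1]^2\to[0,1]$ is a \emph{quasi-copula} if
\begin{itemize}
\item[(Q1)] $Q(t,0)=Q(0,t)=0$ and $Q(t,1)=Q(1,t)=t$ for all $t$;
\item[(Q2)] $Q(p)\le Q(q)$ whenever $p\le q$;
\item[(Q3)] $|Q(p)-Q(q)|\le\|p-q\|_1$ for all $p,q$.
\end{itemize}
It is a \emph{copula} if it satisfies (Q1) and is \emph{2-increasing}, meaning that every rectangle $R=[u_1,u_2]\times[v_1,v_2]$ in the square has
\[
V_Q(R):=Q(u_2,v_2)-Q(u_2,v_1)-Q(u_1,v_2)+Q(u_1,v_1)\ge0 .
\]
\end{defn}

Every copula is a quasi-copula. We write $W(u,v)=(u+v-1)^+$ and $M(u,v)=\min\{u,v\}$.

\subsection{Sub-track sections}

Fix $x_0\in[0,1)$, put $c=1-x_0$, and let $\phi$ be a continuous increasing bijection of $[0,c]$ onto itself. The corresponding curve is
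\[
\gamma(t)=\big(x_0+\phi^{-1}(t),\,t\big),\qquad t\in[0,c],
\]
and $Q\circ\gamma$ is the \emph{sub-track section} of $Q$.

\begin{defn}
A function $\Gamma:[0,c]\to[0,c]$ is a \emph{$\phi$-function} if
\begin{itemize}
\item[(S1)] $W(\gamma(t))\le\Gamma(t)\le M(\gamma(t))$ for all $t$;
\item[(S2)] $0\le\Gamma(t)-\Gamma(s)\le t-s+\phi^{-1}(t)-\phi^{-1}(s)$ for all $s\le t$.
\end{itemize}
\end{defn}

Such a function is continuous, with $\Gamma(0)=0$ and $\Gamma(c)=c$. From now on $\Gamma$ is a $\phi$-function, and $\QG$ and $\CG$ are the classes of quasi-copulas and of copulas with sub-track section $\Gamma$. We do not assume that these classes are nonempty.

\subsection{Notation for the bounds}

Put $\sigma(u)=\phi\big((u-x_0)^+\big)$ for $u\in[0,1]$, and consider the subsets
\[
T_U=\{(u,v):\sigma(u)\le v\},\qquad T_L=\{(u,v):\sigma(u)>v\},\qquad D_L=[x_0,1]\times[0,c]
\]
of the unit square. Note that $T_L\subseteq D_L$. Let $J=J(u,v)\subseteq[0,c]$ be the closed interval whose endpoints, in either order, are $\sigma(u)$ and $\min\{v,c\}$. This is the interval $[m_{\phi_{x_0}}(u,v),M_{\phi_{x_0}}(u,v)]$ of \citet{XZ}. Finally, let
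\[
\GI(t)=\phi^{-1}(t)-\Gamma(t),\qquad \GII(t)=t-\Gamma(t).
\]

\section{Construction of the extremal (quasi-)copulas}

In this section we obtain the smallest and the largest element of $\QG$ as envelopes. For $p=(u,v)$ and $q=(a,b)$, let
\[
\rho(p,q)=(u-a)^++(v-b)^+ .
\]
The function $\rho$ is not symmetric, but it satisfies the triangle inequality. Call a real function $f$ \emph{$\rho$-Lipschitz} if $f(p)-f(q)\le\rho(p,q)$ for all $p,q$ in its domain. For the set of corners $E=\{0,1\}^2$ and any $p=(u,v)\in[0,1]^2$, we have
\begin{equation}\label{eq:corners}
\begin{aligned}
\max_{e\in E}\{M(e)-\rho(e,p)\}&=\max\{0,\,u-1,\,v-1,\,u+v-1\}=W(p),\\
\min_{e\in E}\{M(e)+\rho(p,e)\}&=\min\{u+v,\,v,\,u,\,1\}=M(p).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:corners}
A function $Q:[0,1]^2\to\mathbb{R}$ is a quasi-copula if and only if it is $\rho$-Lipschitz and equals $M$ on $E$.
\end{lem}

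\begin{proof}
A quasi-copula equals $M$ on $E$ by (Q1). It is $\rho$-Lipschitz by (Q2) and (Q3), applied to one coordinate at a time. Conversely, a $\rho$-Lipschitz function satisfies (Q2) and (Q3), since $\rho(p,q)=0$ for $p\le q$ and $\rho(p,q)\le\|p-q\|_1$ always. If it equals $M$ on $E$, then \eqref{eq:corners} gives $W\le Q\le M$. So $Q$ takes values in $[0,1]$ and satisfies (Q1).
\end{proof}

Let $L=\gamma([0,c])\cup E$, and define $g$ on $L$ by $g(\gamma(t))=\Gamma(t)$ and $g=M$ on $E$. (If $x_0=0$, the curve contains two corners, and the definitions agree there.) For $p\in[0,1]^2$, set
\begin{equation}\label{eq:env}
\lo(p)=\max_{q\in L}\{g(q)-\rho(q,p)\},\qquad \up(p)=\min_{q\in L}\{g(q)+\rho(p,q)\}.
\end{equation}
The extrema are attained because $\gamma$ and $\Gamma$ are continuous. The next proof is McShane's argument.

\begin{prop}\label{prop:env}
The functions $\lo$ and $\up$ are the smallest and the largest element of $\QG$.
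\end{prop}

\begin{proof}
By Lemma \ref{lem:corners}, $\QG$ is the set of $\rho$-Lipschitz extensions of $g$ to the square. Every such extension $Q$ satisfies $g(q)-\rho(q,p)\le Q(p)\le g(q)+\rho(p,q)$ for all $q\in L$, so $\lo\le Q\le\up$.

By the triangle inequality, each term in \eqref{eq:env} is a $\rho$-Lipschitz function of $p$, and hence so are $\lo$ and $\up$. The function $g$ is $\rho$-Lipschitz as well. For two points of the curve this is (S2), and for a pair containing a corner it follows from \eqref{eq:corners}, because $W\le g\le M$ on $L$ by (S1). Therefore, when $p\in L$, both extrema in \eqref{eq:env} are attained at $q=p$. Thus $\lo$ and $\up$ extend $g$.
\end{proof}

We now come to the key step.

\begin{prop}\label{prop:cop}
The function $\lo$ is a copula.
\end{prop}

\begin{proof}
For $q=(a,b)\in L$, write $f_q(u,v)=g(q)-(a-u)^+-(b-v)^+$. Since $f_{(1,0)}$ and $f_{(0,1)}$ are at most $f_{(0,0)}=0$, we have $\lo=\max_{q\in K}f_q$, where the set $K=\gamma([0,c])\cup\{(0,0),(1,1)\}$ is totally ordered.

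Given $R=[u_1,u_2]\times[v_1,v_2]$, choose $q=(a,b)$ and $r=(a',b')$ in $K$ with
\[
\lo(u_1,v_2)=f_q(u_1,v_2),\qquad \lo(u_2,v_1)=f_r(u_2,v_1).
\]
At the other two vertices, bound $\lo$ from below by $f_q$ and $f_r$, in either order. With $|\cdot|$ denoting length, this gives
\begin{align*}
V_{\lo}(R)&\ge\big[f_r(u_2,v_2)-f_r(u_2,v_1)\big]-\big[f_q(u_1,v_2)-f_q(u_1,v_1)\big]\\
&=\big|[v_1,v_2]\cap[0,b']\big|-\big|[v_1,v_2]\cap[0,b]\big|,\\[1ex]
V_{\lo}(R)&\ge\big[f_q(u_2,v_2)-f_q(u_1,v_2)\big]-\big[f_r(u_2,v_1)-f_r(u_1,v_1)\big]\\
&=\big|[u_1,u_2]\cap[0,a]\big|-\big|[u_1,u_2]\cap[0,a']\big|.
\end{align*}
The first bound is nonnegative if $q\le r$, and the second if $r\le q$. So $\lo$ is 2-increasing, and it satisfies (Q1) by Proposition \ref{prop:env}.
\end{proof}

\section{The best-possible bounds for $\QG$ in closed form}

We can now prove the main theorem. For $0<x_0<1$ and $\phi(t)\le t$, it consists of the two theorems in Section 6 of \citet{XZ}, together with the nonemptiness of $\QG$ and $\CG$ from their Section 3.

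\begin{thm}\label{thm:main}
Let $x_0\in[0,1)$, let $\phi$ be a continuous increasing bijection of $[0,1-x_0]$ onto itself, and let $\Gamma$ be a $\phi$-function.
\begin{itemize}
\item[(i)] The class $\QG$ has the largest element
\[
A_\Gamma(u,v)=\begin{cases}
\min\big\{u,\ v-\max_{J}\GII\big\},&(u,v)\in T_U,\\[2pt]
\min\big\{v,\ u-x_0-\max_{J}\GI\big\},&(u,v)\in T_L.
\end{cases}
\]
\item[(ii)] The class $\QG$ has a smallest element. It is a copula, and hence also the smallest element of $\CG$.
\item[(iii)] If $\phi(t)\le t$ for all $t$, or more generally if $\Gamma\le\phi^{-1}$, this smallest element is
\[
B_\Gamma(u,v)=\begin{cases}
u-x_0-\min_{J}\GI,&(u,v)\in D_L\cap T_U,\\[2pt]
v-\min_{J}\GII,&(u,v)\in D_L\cap T_L,\\[2pt]
W(u,v),&(u,v)\notin D_L.
\end{cases}
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (ii) follows from Propositions \ref{prop:env} and \ref{prop:cop}. It remains to evaluate \eqref{eq:env} at a fixed point $p=(u,v)$. Put $\ell(t)=\Gamma(t)-\rho(\gamma(t),p)$ and $h(t)=\Gamma(t)+\rho(p,\gamma(t))$. By \eqref{eq:corners},
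\begin{equation}\label{eq:split}
\lo(p)=\max\Big\{W(p),\ \max_{[0,c]}\ell\Big\},\qquad \up(p)=\min\Big\{u,\ v,\ \min_{[0,c]}h\Big\}.
\end{equation}

Here $[0,c]$ may be replaced by $J=[j_0,j_1]$. Indeed, by (S2), $\Gamma$ is nondecreasing and
\[
k(t)=\Gamma(t)+u+v-x_0-\phi^{-1}(t)-t
\]
is nonincreasing. If $j_0>0$, then on $[0,j_0]$ we have $\gamma(t)\le p$, so $(\ell,h)=(\Gamma,k)$. If $j_1<c$, then on $[j_1,c]$ we have $\gamma(t)\ge p$, so $(\ell,h)=(k,\Gamma)$. Thus moving $t$ towards $J$ neither decreases $\ell$ nor increases $h$.

Let $t\in J$. If $p\in T_U$, then $u\le x_0+\phi^{-1}(t)$ and $t\le v$. If $p\in T_L$, both inequalities are reversed. Hence, on $J$,
\begin{equation}\label{eq:onJ}
(\ell,h)=\begin{cases}
\big(u-x_0-\GI,\ \ v-\GII\big),&p\in T_U,\\[2pt]
\big(v-\GII,\ \ u-x_0-\GI\big),&p\in T_L.
\end{cases}
\end{equation}

(i) By (S1), $v-\GII\le v$ and $u-x_0-\GI\le u$. So the entry $v$ in \eqref{eq:split} is redundant on $T_U$, and the entry $u$ is redundant on $T_L$. This gives $\up=A_\Gamma$.

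(iii) If $\phi(t)\le t$ for all $t$, then $\Gamma(t)\le t\le\phi^{-1}(t)$, so either hypothesis gives $\GI\ge0$. If $p\in D_L$, then $\ell(0)=0$ and $\ell(c)=u+v-1$. Hence $W(p)$ is redundant in \eqref{eq:split}, and \eqref{eq:onJ} gives $\lo(p)=B_\Gamma(p)$. If $p\notin D_L$, then $p\in T_U$, and $u<x_0$ or $v>1-x_0$. Hence $\max_J\ell\le u-x_0\le W(p)$, and $\lo(p)=W(p)=B_\Gamma(p)$.
\end{proof}

\begin{rem}
Equations \eqref{eq:split} and \eqref{eq:onJ} give the lower bound for every $\phi$. For $x_0>0$, the condition $\Gamma\le\phi^{-1}$ is also necessary for it to equal $B_\Gamma$. Indeed, if $\Gamma(t)>\phi^{-1}(t)$ for some $t$, then
\[
\lo(x_0,c)\ge\Gamma(t)-\phi^{-1}(t)>0=W(x_0,c),
\]
and by continuity $\lo>W$ at nearby points outside $D_L$.
\end{rem}

\begin{example}
Take $x_0=1/2$, $\phi^{-1}(t)=2t^2$ and $\Gamma(t)=M(\gamma(t))=t$. The point $p=(7/16,1/2)$ lies outside $D_L$, and $\lo(p)\ge\ell(1/4)=1/16>0=W(p)$. So the hypothesis in (iii) cannot be dropped, although (i) and (ii) hold for these data.
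\end{example}

\section{Symmetric copulas with a prescribed sub-track section}

In their Section 5, \citet{XZ} construct a symmetric element of $\CG$ under additional hypotheses, and verify it on seven types of rectangles. This result is not needed for Theorem \ref{thm:main}, but it too has a short proof: the function is a sum of three comonotone pieces. The idea of splitting the mass among increasing curves is familiar from copulas with hairpin support \citep[see, e.g.,][]{DFT}.

Put $F=\Gamma\circ\sigma$ and $H(u,v)=u+\frac12\big(F(v)-c\big)$.

\begin{thm}[Xie and Zou]
Let $0<x_0\le1/2$, let $\phi(t)\le t$ for all $t$, and let $\Gamma$ be a $\phi$-function. Assume that $\Gamma-F$ is nondecreasing on $[x_0,c]$, and that $2t-\Gamma(t)$ and $2t-\Gamma(\phi(t))$ are nondecreasing on $[0,c]$. Then
\[
C_\Gamma(u,v)=\begin{cases}
\frac12\Gamma(\min\{u,v\}),&(u,v)\in[0,x_0]^2,\\[2pt]
\min\{H(u,v),H(v,u)\},&(u,v)\in[c,1]^2,\\[2pt]
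\min\big\{u,\ v,\ \frac12F(\max\{u,v\})+\frac12\Gamma(\min\{u,v\})\big\},&\text{otherwise},
\end{cases}
\]
is a symmetric copula in $\CG$.
\end{thm}

\begin{proof}
Let $G(t)=2t-\Gamma(t)$ on $[0,c]$ and $G(t)=c$ on $[c,1]$, and let $D(t)=2t-F(t)-G(t)$. On the intervals $[0,x_0]$, $[x_0,c]$ and $[c,1]$, the value $D(t)$ equals $\Gamma(t)$, $\Gamma(t)-F(t)$ and $2t-c-\Gamma(\phi(t-x_0))$, respectively. So $F$, $G$ and $D$ are nondecreasing. They vanish at $0$, and $F(1)=G(1)=c$. Define
\[
C(u,v)=\tfrac12\Big(\min\{F(u),G(v)\}+\min\{G(u),F(v)\}+\min\{D(u),D(v)\}\Big).
\]
Each summand is 2-increasing, since it is the 2-increasing function $\min$ composed with a nondecreasing map in each variable. Moreover, $C$ is symmetric, $C(u,0)=0$, and $C(u,1)=\frac12(F+G+D)(u)=u$. Thus $C$ is a symmetric copula.

To see that $C=C_\Gamma$, let $v\le u$. Then $F(v)\le\sigma(v)\le\min\{v,c\}\le G(v)\le G(u)$, and therefore
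\[
C(u,v)=\tfrac12\big(\min\{F(u),G(v)\}+F(v)+D(v)\big)=\min\Big\{v,\ v+\tfrac12\big(F(u)-G(v)\big)\Big\}.
\]
For $v\le c$ this is $\min\{v,\frac12F(u)+\frac12\Gamma(v)\}$, which reduces to $\frac12\Gamma(v)$ when $u\le x_0$. For $v\ge c$ it is $H(v,u)$, and $H(v,u)\le H(u,v)$ because $2t-F(t)=G(t)+D(t)$ is nondecreasing. Hence $C=C_\Gamma$.

Finally, at $(u,v)=\gamma(t)$ we have $v=t\le\min\{u,c\}$ and $F(u)=\Gamma(t)$. So $C(\gamma(t))=\min\{t,\Gamma(t)\}=\Gamma(t)$.
\end{proof}

\section{Conclusions}

Conditions (S1) and (S2) say that the prescribed values, together with the four corner values, are $\rho$-Lipschitz. The best-possible bounds for $\QG$ are then the two extremal $\rho$-Lipschitz extensions of these data, and the lower one is a copula because any two points of the curve are comparable. This yields the bounds of \citet{XZ} without ordinal sums and without the theory for tracks. It also shows that their assumption $\phi(t)\le t$ is not needed for existence, for the upper bound, or for the lower bound to be a copula. For the formula $B_\Gamma$, it can be weakened to $\Gamma\le\phi^{-1}$.

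\end{document}
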